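\documentclass[12pt,onecolumn,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Yc}{\hat{\mathcal{X}}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\len}{\mathrm{len}}
\DeclareMathOperator{\E}{E}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Universal Lossy Compression of Markov Sources in Quasi-Linear Time
with Redundancy $n^{-1/2+\delta}$ at Low Distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct a universal fixed-slope lossy code for finite-alphabet sources
that uses $n(\log n)^{O(1)}$ real arithmetic operations on a block of length
$n$. The encoder is randomized, but shares no randomness with the decoder.
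Like the Viterbi scheme of Jalali, Montanari and Weissman, the code is
asymptotically optimal for every stationary ergodic source at every slope.
In addition, for any $\delta>0$ fixed in advance, its expected redundancy on
a stationary ergodic Markov source of unknown order is $O(n^{-1/2+\delta})$
in two cases. In the first, the distortion measure vanishes exactly on the
diagonal and the slope exceeds an explicit threshold that depends on the
source; forbidden transitions are allowed. In the second, the measure is
Hamming distortion and the distortion level is strictly below Gray's
critical value. At the remaining slopes our bound for Markov sources is
$O(1/\log n)$. The gain comes from replacing the best path of a trellis by
the sum over all its paths.
\end{abstract}

\section{Introduction}

Let $\mathbf{X}=\{X_i\}$ be a stationary source of unknown law over a finite
alphabet $\Xc$. It is to be reproduced over a finite alphabet $\Yc$ under a
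distortion measure $d:\Xc\times\Yc\to[0,\infty)$, which we extend to words by
summation. Fix a slope $\alpha>0$. A prefix code that describes $X^n$ with
$\len$ bits and reproduces it as $\hat X^n$ has \emph{redundancy}
\begin{equation}\label{eq:red}
\rho_n=\frac1n\E\big[\len+\alpha d(X^n,\hat X^n)\big]-F,
\qquad F=\min_{D}\,[R(\mathbf{X},D)+\alpha D],
\end{equation}
where $R(\mathbf{X},D)$ is the rate-distortion function. The redundancy is
nonnegative, and fixed-slope universality \cite{YZB} means that it tends to
zero for every stationary ergodic source. Our subject is how fast it can tend
to zero when the code must be efficient.

Jalali, Montanari and Weissman \cite{JMW09} linearized the empirical-entropy
cost of \cite{JW}, so that the Viterbi algorithm can minimize it. Their main
theorem \cite[Theorem 2]{JMW09} gives $\rho_n\to0$ for stationary ergodic
Markov sources, and \cite{JMW12} extends it to all stationary ergodic
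sources. Neither theorem gives a rate of convergence. In both, the
coefficients of the linear cost come from a concave minimization of growing
dimension.

A second approach searches exhaustively within blocks of logarithmic length,
which takes near-linear time \cite{GVW,GK}. For a Markov source each block
boundary can cost a constant number of bits \cite{WZ}, so the guarantee
obtained in this way is at best of order $1/\log n$. A gap $\epsilon$ then
calls for a block length exponential in $1/\epsilon$.

Polynomial rates are known for memoryless sources of known law, through polar
codes \cite{Arikan,KU,GB}. Large kernels \cite{FHMV,GRY,WD} bring the gap
down to $n^{-1/2+\delta}$ in quasi-linear time, and Wang \cite{Wang} carries
this over to lossy compression. For sources with memory, Guruswami, Nakkiran
and Sudan \cite{GNS} obtain a polynomial gap in \emph{lossless} compression
of a known hidden Markov source, and a recent work \cite{HAP} learns lossy
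polar codes from data with neural networks. We know of no earlier
polynomial-time lossy code with a proven redundancy $n^{-c}$ for Markov
sources with memory, even when the transition matrix is given.

In this paper we give a universal code, with a randomized encoder, whose
total number of arithmetic operations is $n(\log n)^{O(1)}$. It retains the
conclusion $\rho_n\to0$ for all stationary ergodic sources and all slopes. If
$d$ vanishes exactly on the diagonal, then for \emph{every} stationary
ergodic Markov source it achieves $\rho_n=O(n^{-1/2+\delta})$ at all slopes
above an explicit source-dependent threshold. Under Hamming distortion the
same rate holds at every distortion strictly below Gray's critical value
\cite{Gray70,Gray71}. In these ranges a block length $\epsilon^{-2-O(\delta)}$
suffices for a gap $\epsilon$. This matches the exponent of \cite{Wang},
although the source has memory and both its order and its law are unknown.
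The precise statement is Theorem~\ref{thm:main}.

The proof has two parts. First, we show that at low distortion an essentially
optimal reproduction law generates short phrases, each depending on the past
through one block of letters. The starting point is Gray's inversion of the
backward channel, extended to random fields in \cite{HB,Newman}. That
inversion requires the Shannon lower bound to be tight, which fails when a
transition is forbidden. We therefore invert the distortion kernel on the set
of allowed words, by a matrix version of Dobrushin's induction for polymer
models \cite{Dob}. Second, we give a coder that attains the summed cost of
any phrase model on every individual sequence. It takes random kernels and
pruning from Wang and Duursma \cite{WD,Wang}, the transmission of corrections
to a threshold guess from polar channel simulation \cite{SBPW}, and the
treatment of memory by parallel rounds from \cite{GNS}. It needs only correct
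one-dimensional marginals in each round, and for this reason needs no shared
randomness.

Section~\ref{sec:not} fixes notation and recalls two standard bounds.
Section~\ref{sec:cost} introduces the summed cost. Section~\ref{sec:weights}
explains how its weights are obtained from the data and ends with the main
theorem. The coder is built in Section~\ref{sec:coder}.
Section~\ref{sec:ex} gives two examples, and Section~\ref{sec:concl} lists
what remains open.

\section{Notation and basic definitions}\label{sec:not}

Both alphabets have at least two letters, logarithms are binary, $h$ is the
binary entropy function, and $0<\delta<1/2$. An \emph{operation} is an
arithmetic operation or comparison on real numbers, a memory access, or the
drawing of a uniform random number. For words of equal length put
\[
K(x,y)=2^{-\alpha d(x,y)}.
\]
The single-letter values of $\alpha d$ and $K$ are constants available to the
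algorithm. Define
\begin{equation}\label{eq:Fn}
F_n=\min_{p(y^n|x^n)}\big[I(X^n;Y^n)+\alpha\E d(X^n,Y^n)\big]
=\min_Q\E\Big[-\log\sum_yQ(y)K(X^n,y)\Big],
\end{equation}
where $Q$ ranges over laws on $\Yc^n$. The second equality and the identities
$F=\lim F_n/n=\inf F_n/n$ are standard \cite{Berger}, as are the following
bounds \cite{WZ,Berger}.

\begin{lemma}\label{lem:std}
(a) If $\mathbf{X}$ is Markov of order $\ell$, then
$F_n\le nF+\ell\log|\Xc|$.

(b) If $\lambda$ is a positive function on the support of $X^n$ with
$\sum_x\lambda(x)K(x,y)\le C$ for all $y\in\Yc^n$, then
$H(X^n)+\E\log\lambda(X^n)\le F_n+\log C$.
\end{lemma}
\begin{IEEEproof}
Subadditivity of $H(X^{tn}|Y^{tn})$ over $t$ blocks gives
$F_{tn}\ge tF_n-tH(X^n)+H(X^{tn})$. Divide by $t$ and let $t\to\infty$. Since
$H(X^n)$ exceeds $n$ times the entropy rate by at most $\ell\log|\Xc|$, (a)
follows. For (b), let $p$ be the law of $X^n$ and let
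$Z(x)=\sum_yQ(y)K(x,y)$ for the minimizing $Q$. By Jensen's inequality,
$\E\log(\lambda Z/p)\le\log\sum_x\lambda(x)Z(x)\le\log C$.
\end{IEEEproof}

We often group the source into super-letters of length $r$. We then write
$\Ac=\Xc^r$, $\Bc=\Yc^r$ and $q=|\Bc|$, and denote the grouped sequence by
$x=(x_0,\dots,x_N)$, where $N+1=\lfloor n/r\rfloor$. Its interior is
$\Lambda=\{1,\dots,N-1\}$. A \emph{run} of a set of integers is a maximal
interval in it. For a transition matrix $P$ and a word $u=(u_0,\dots,u_j)$,
let $P(u)=\prod_{i=1}^jP(u_{i-1},u_i)$.

Call $r$ \emph{admissible} if the super-letters form an irreducible
first-order Markov chain on the values they take. A stationary ergodic Markov
source of order $\ell$ always has an admissible $r$: any $r\ge\max(\ell,1)$
that is coprime to its period will do.

\section{Summed cost function}\label{sec:cost}

The coefficients used in \cite{JMW09} are the negative log transition
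probabilities of a Markov law $Q$ on reproductions. Up to boundary terms, the
cost attained there by the Viterbi algorithm is the first of the two
quantities
\[
-\log\max_yQ(y)K(x,y)\qquad\text{and}\qquad-\log\sum_yQ(y)K(x,y).
\]
We aim for the second, which is smaller and is the one that appears in
\eqref{eq:Fn}. We do so for the following class of laws.

A \emph{phrase model} consists of an integer $k$, an initial letter
$y_0\in\Bc$, and weights $g(a,w)\ge0$ for $a\in\Bc$ and $w\in\Bc^j$,
$1\le j\le k$. A \emph{parsing} $\omega$ is a sequence of such phrases $w$ of
total length $N$, and $y(\omega)$ is their concatenation. Its weight
$g(\omega)$ is the product of $g(a,w)$ over its phrases, where $a$ is the
letter preceding $w$ in $y_0\,y(\omega)$. We require
$\sum_\omega g(\omega)>0$, and define the \emph{summed cost}
\begin{equation}\label{eq:cost}
\Ec_g(x)=-\log\frac{\sum_\omega g(\omega)K(x_1^N,y(\omega))}
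{\sum_\omega g(\omega)} .
\end{equation}
The coder uses the model only through its \emph{basic sums}. These are
$\sum_wg(a,w)$ and $\sum_wg(a,w)K(v,w)$, where $v\in\Ac^j$ and $w$ ranges over
the words of $\Bc^j$ with a prescribed prefix and a prescribed last letter.

\begin{theorem}\label{thm:coder}
Suppose that encoder and decoder know a phrase model, each basic sum of which
can be evaluated in $T\ge1$ operations. There is a prefix code, with a
randomized encoder and a deterministic decoder, whose output $Y_1^N$ satisfies
\[
\E\big[\len+\alpha d(x_1^N,Y_1^N)\big]\le
\Ec_g(x)+C_\delta\,(k+\log 2N)\log(Nqk)\,N^{1/2+\delta}
\]
for every $x$. Encoding and decoding take at most
$C_\delta NT(qk\log 2N)^{O(1)}$ operations. The constant $C_\delta$ depends
only on $\delta$.
\end{theorem}

The proof is in Section~\ref{sec:coder}. It remains to find a model whose
summed cost is close to $nF$, with $q$, $k$ and $T$ polylogarithmic in $n$.

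\section{How to choose the weights?}\label{sec:weights}

We describe three models. Each is computed from empirical counts of the
source sequence, which are sent to the decoder. Throughout, $n$ is large.

\subsection{A model for all slopes}

The first model is the classical block approximation, and serves as a
fallback. Take $r=1$ and
\begin{equation}\label{eq:m}
k=m=\Big\lfloor\frac{\log n}{2\log(|\Xc||\Yc|)}\Big\rfloor ,
\end{equation}
and round $N$ down to a multiple of $m$. Let $\hat p$ be the empirical law of
the $N/m$ consecutive $m$-blocks of $x_1^N$. Its description takes
$O(\sqrt n\log n)$ bits. Starting from the uniform law $Q_0$ on $\Yc^m$, run
Blahut's iteration \cite{Blahut}
\[
Q_{t+1}(w)=Q_t(w)\sum_v\frac{\hat p(v)K(v,w)}{Z_{Q_t}(v)},\qquad
Z_Q(v)=\sum_wQ(w)K(v,w).
\]
Let $\bar Q$ be the average of the first $\lceil\sqrt n\rceil$ iterates. Set
$g(a,w)=\bar Q(w)$ for phrases of length $m$, and $g=0$ for the others. Since
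$(|\Xc||\Yc|)^m\le\sqrt n$, the iteration and a table of all basic sums take
$O(n)$ operations.

\begin{lemma}\label{lem:block}
For every stationary source, $\E\Ec_g(X)\le nF_m/m+\sqrt n\log|\Yc|$.
\end{lemma}
\begin{IEEEproof}
We use Arimoto's telescoping argument \cite{Arimoto}. Let $Q^*$ minimize the
convex function $f(Q)=-\sum_v\hat p(v)\log Z_Q(v)$. By optimality, the numbers
$\hat p(v)K(v,w)/Z_{Q^*}(v)$ sum to one over $v$ whenever $Q^*(w)>0$. Jensen's
inequality with these weights gives
\[
\sum_wQ^*(w)\log\frac{Q_{t+1}(w)}{Q_t(w)}\ge f(Q_t)-f(Q^*).
\]
The left sides add up to at most $D(Q^*\|Q_0)\le m\log|\Yc|$. Hence
$f(\bar Q)\le f(Q^*)+m\log|\Yc|/\sqrt n$. Finally
$\Ec_g(x)=(N/m)f(\bar Q)$, and $\E\min_Qf\le\min_Q\E f=F_m$.
\end{IEEEproof}

\subsection{A model for large slopes}

Here we assume that
\begin{equation}\label{eq:diag}
\Xc\subseteq\Yc,\qquad d(a,b)=0\iff a=b .
\end{equation}
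Let $d_{\min}$ be the least nonzero value of $d$, and let
$\kappa=2^{-\alpha d_{\min}}$. For super-letters, $K(a,a)=1$, and
$K(a,b)\le\kappa$ if $a\ne b$.

Let $\hat P$ be the empirical transition matrix of $x$, and let $\Sc$ be the
set of words $u=(u_0,\dots,u_N)$ with $\hat P(u)>0$. For $V\subseteq\Lambda$
define a matrix on $\Sc\times\Sc$ by
\[
A(V)(u,y)=K(u,y)\,\one\{u\text{ and }y\text{ agree outside }V\},
\]
and let $\tilde A(V)(u,y)=A(V)(u,y)\hat P(y)/\hat P(u)$. With $\one$ the
all-ones vector and $1/\lambda$ taken pointwise, define functions on $\Sc$ by
\begin{equation}\label{eq:lampsi}
\lambda(V)=(A(V)^{T})^{-1}\one,\qquad
\psi(V)=\tilde A(V)^{-1}\big(1/\lambda(V)\big).
\end{equation}
Write $A=A(\Lambda)$, $\lambda=\lambda(\Lambda)$ and
$Q(y)=\hat P(y)\psi(\Lambda)(y)$. Then
\begin{equation}\label{eq:kkt}
A^T\lambda=\one,\qquad (AQ)(u)=\hat P(u)/\lambda(u).
\end{equation}
These are the optimality equations for \eqref{eq:Fn} when the reproduction is
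confined to $\Sc$ and the two end letters are reproduced exactly. Note that
$\lambda$ depends on $\hat P$ only through its support.

To break $Q$ into phrases, let $s=q^{-8}$ and set
\[
\psi_W=\sum_{V\subseteq W}(-1)^{|W\setminus V|}\psi(V),\qquad
\phi(V)=\sum_{W\subseteq V}s^{-|W|}\psi_W .
\]
Let $\phi_j$ be the function $\phi(\Lambda)$ obtained when $N$ is replaced by
$j$. The model has $y_0=x_0$, $k=\lfloor\frac16\log_qn\rfloor$, and
\begin{equation}\label{eq:g2}
g(a,w)=s^{j-1}(1-s)\,\hat P(aw)\,\phi_j(aw),\qquad w\in\Bc^j,
\end{equation}
with $g(a,w)=0$ if $aw$ is not an allowed word. Computing it involves
$O(2^k)$ inversions of matrices of order at most $q^{k+1}$. Together with a
table of all basic sums this takes $q^{4k+3}k^{O(1)}$ operations, which is
$O(n)$ when $q\le\log n$.

\begin{lemma}\label{lem:large}
Assume \eqref{eq:diag} and fix $r$. Suppose that $\hat P$ is irreducible, that
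its nonzero entries are at least $p_0$, and that
$\kappa\le p_0^2/(2400\,q^9)$. Then the weights \eqref{eq:g2} are well defined
and nonnegative, $2^{-N}\le\lambda\le2^N$, and for large $n$
\begin{equation}\label{eq:goal}
\Ec_g(x)\le\log\frac{\lambda(x)}{\hat P(x)}+1,\qquad
\sum_{u\in\Sc}\lambda(u)K(u,y)\le q^2\quad\text{for all }y\in\Bc^{N+1}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
\emph{Positivity.} We use the local families of Appendix~A. Put
$\eta=q\kappa/p_0^2$, so that $\eta\le s/2400$. The matrices $A(V)$ form a
local family. Its coefficient $A_W(u,y)$ equals $K(u,y)$ if $u$ and $y$ differ
exactly on $W$, and is zero otherwise. For such a pair,
$K(u,y)\le\kappa^{|W|}$ and $\hat P(y)/\hat P(u)\le p_0^{-2|W|}$. Hence
$A(V)^T$ and $\tilde A(V)$ are local families of size $\eta$.

By Lemma~\ref{lem:local}, the families $\tilde A(V)^{-1}$ and $\lambda(V)$
have size $18\eta$. It follows that $\lambda$ obeys the stated bounds and
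that $1/\lambda(V)$ has size $324\eta$. So $\psi(V)$ has size
$342\eta+5832\eta^2\le400\eta$, and $\phi(V)$ has size $400\eta/s\le1/6$.
Part (a) of that lemma now gives
\begin{equation}\label{eq:phi}
0<\phi(V)\le(3/2)^{|V|}.
\end{equation}
In particular $g\ge0$.

\emph{Summed cost.} First allow phrases of any length in \eqref{eq:g2}. Fix
$y\in\Sc$ with $y_0=x_0$. A parsing of $y_1^N$ corresponds to the set
$V\subseteq\Lambda$ of positions at which no phrase ends. Since $\phi(V)$
factors over the runs of $V$, the parsing has weight
\[
(1-s)\,\beta(V)\,\hat P(y)\,\phi(V)(y),\qquad
\beta(V)=s^{|V|}(1-s)^{|\Lambda\setminus V|}.
\]
As $\sum_{V\supseteq W}\beta(V)=s^{|W|}$, these weights add up to $(1-s)Q(y)$.
Because $A$ does not alter the first letter, \eqref{eq:kkt} gives
\[
\sum_{y:\,y_0=x_0}Q(y)=\sum_{u:\,u_0=x_0}\lambda(u)(AQ)(u)
=\sum_{u:\,u_0=x_0}\hat P(u)=1 .
\]
Thus the denominator in \eqref{eq:cost} is at most $1-s$.

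A phrase longer than $k$ corresponds to a run $J$ of $V$ with $|J|\ge k$. By
\eqref{eq:phi}, the weight of such a $V$ is at most $(2s)^{|J|}$ times that of
$V\setminus J$. So for each $y$, the parsings with a long phrase carry at most
a fraction
\[
N\sum_{j\ge k}(2s)^j\le2Nq^{-7k}\le2q^7n^{-1/6}\le\tfrac12
\]
of the weight. Keeping only the words with $y_N=x_N$, we find that the
numerator in \eqref{eq:cost} is at least $\frac12(1-s)(AQ)(x)$. With
\eqref{eq:kkt} this proves the first inequality in \eqref{eq:goal}.

\emph{Words outside $\Sc$.} For $y\in\Bc^{N+1}$ let $c(y)$ be the sum of
$\lambda(u)K(u,y)$ over those $u\in\Sc$ that have the same end letters as $y$.
By \eqref{eq:kkt}, $c=1$ on $\Sc$. If $y\notin\Sc$, some pair $(y_{i-1},y_i)$
is not allowed, so each $u$ in the sum differs from $y$ at some
$j\in\{i-1,i\}\cap\Lambda$. Then $K(u,y)\le\kappa K(u,y')$, where $y'$ is $y$
with $y_j$ replaced by $u_j$. There are at most $2q$ such words $y'$, so
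$c(y)\le2q\kappa\max c<\max c$. The maximum is therefore attained on $\Sc$
and equals one. Summing over the end letters of $u$, and using $K\le1$, gives
the second inequality.
\end{IEEEproof}

\subsection{A model for distortions below Gray's critical value}

Now let $\Yc=\Xc$ and let $d$ be Hamming distortion. Let $\Gamma_D$ be the
symmetric channel on $\Xc$ with total error probability $D$. The slope
$\alpha$ corresponds to
\[
D_\alpha=\frac{|\Xc|-1}{2^\alpha+|\Xc|-1},
\]
in the sense that $\Gamma_{D_\alpha}=(1-D_\alpha)K$ on single letters.
\emph{Gray's critical distortion} $D_c(\mathbf{X})$ is the supremum of those
$D\le1-1/|\Xc|$ for which every $X^n$ is distributed as the output of the
memoryless channel $\Gamma_D$ for some input law. This is the condition for
the Shannon lower bound to be tight at every block length.

On super-letters put $\Theta=(\Gamma_{D_\alpha}^{\otimes r})^{-1}$ and
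$\lambda_0=(1-D_\alpha)^r$. The rows of $\Theta$ sum to one, and
$\Theta K=I/\lambda_0$. Take $y_0=x_0$, $s=1-1/\log n$,
$k=\lceil\log^3n\rceil$ and $\Theta_s=I+(\Theta-I)/s$, and define
\begin{equation}\label{eq:g3}
g(a,w)=s^{j-1}(1-s)\sum_{u\in\Ac^{j-1}}\hat P(a\,u\,w_j)
\prod_{i=1}^{j-1}\Theta_s(u_i,w_i),\qquad w\in\Bc^j .
\end{equation}
A basic sum is an entry of a product of $O(k)$ matrices of order $q$, so it
takes $O(kq^2)$ operations. The matrix $\Theta_s$ has negative entries and
$\hat P$ is only an estimate, so the sign of $g$ needs an argument.

\begin{lemma}\label{lem:gray}
Let $\mathbf{X}$ be a stationary Markov source with
$D_\alpha<D_c(\mathbf{X})$. Let $r$ be admissible, with super-letter
transition matrix $P$. There is an $\epsilon>0$ with the following property.
If $n$ is large and $|\hat P-P|\le\epsilon P$ entrywise, then the weights
\eqref{eq:g3} are nonnegative, and \eqref{eq:goal} holds with the constant
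function $\lambda=\lambda_0^{N-1}$.
\end{lemma}
\begin{IEEEproof}
\emph{Positivity.} Choose $D>D_\alpha$ as in the definition of $D_c$, and put
$\Gamma=\Gamma_D^{\otimes r}$. Then $\Gamma$, and hence $P$, has positive
entries. So does $\Gamma\Theta$, since $\Gamma_D\Gamma_{D_\alpha}^{-1}$ is a
symmetric channel whose nontrivial eigenvalue lies in $[0,1)$. As
$\Theta_s\to\Theta$, there are constants $0<c_1\le1\le c_2$ such that, for
large $n$, the entries of $\Gamma$ and $\Gamma\Theta_s$ are at least $c_1$ and
those of $\Theta_s$ are at most $c_2$ in absolute value.

Write $\hat P(a,b)=P(a,b)(1+\Delta(a,b))$. Up to a positive factor, $g(a,w)$
equals
\[
\E\Big[\prod_{i=0}^jf_i(X_i)\prod_{i=1}^j\big(1+\Delta(X_{i-1},X_i)\big)\Big],
\]
where the $X_i$ are super-letters of the source, $f_0$ and $f_j$ are the
indicators of $a$ and $w_j$, and $f_i=\Theta_s(\cdot,w_i)$ otherwise.
Condition on the input of the channel $\Gamma$. The $X_i$ become independent,
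and each $f_i(X_i)$ has mean at least $c_1$. Divide by the product of these
means and expand the second product. The result is
$\sum_{W\subseteq\{1,\dots,j\}}e_W$, where $e_W$ collects the factors $\Delta$
indexed by $W$. Different runs of $W$ involve disjoint sets of variables, so
$e_W$ factors over runs, and $|e_W|\le(\epsilon c_2^2/c_1^2)^{|W|}$. For
$\epsilon=c_1^2/(6c_2^2)$ the sum is positive, by Lemma~\ref{lem:local}(a) for
scalars. Averaging over the channel input gives $g\ge0$.

\emph{Summed cost.} Again allow phrases of any length at first. The parsing of
$y$ that corresponds to $V$ has weight $(1-s)\beta(V)Q_V(y)$, where
\[
Q_V(y)=\sum_{u:\ u=y\text{ outside }V}\hat P(u)\prod_{i\in V}\Theta_s(u_i,y_i)
\ \ge0 .
\]
Since $s\Theta_s+(1-s)I=\Theta$, the mixture $\sum_V\beta(V)Q_V$ is obtained
from $\hat P$ by applying $\Theta$ at every site of $\Lambda$. It has total
mass one on $\{y_0=x_0\}$, so the denominator in \eqref{eq:cost} is at most
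$1-s$. Let $Z_V=\sum_yQ_V(y)K(x,y)$, summed over the words with the same end
letters as $x$. From $\Theta K=I/\lambda_0$ and the symmetry of $K$,
\[
\sum_V\beta(V)Z_V=\hat P(x)/\lambda .
\]

For $i\in V$, the function $Q_V$ arises from $Q_{V\setminus\{i\}}\ge0$ by
applying $\Theta_s$ at site $i$. Also
$\sum_b\Theta_s(a,b)K(x_i,b)\le c_3K(x_i,a)$ with $c_3=qc_22^{\alpha r}$.
Hence $Z_V\le c_3Z_{V\setminus\{i\}}$. Draw $V$ with probability proportional
to $\beta(V)Z_V$. Given the rest of $V$, a site then lies outside $V$ with
probability at least $(1-s)/(c_3+1)$. So $V$ contains $k$ consecutive sites
with probability at most
\[
N\Big(1-\frac1{(c_3+1)\log n}\Big)^k\le\frac12 .
\]
The numerator in \eqref{eq:cost} is therefore at least
$\frac12(1-s)\hat P(x)/\lambda$, which proves the first inequality in
\eqref{eq:goal}. The sum in the second equals $\lambda_0^{-2}\le q^2$.
\end{IEEEproof}

\subsection{The universal scheme}

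The encoder tries the following candidates:
\begin{itemize}
\item a constant reproduction;
\item the block model;
\item the model \eqref{eq:g2} for every $r$ with $|\Yc|^r\le\log n$, if $d$
satisfies \eqref{eq:diag};
\item the model \eqref{eq:g3} for the same values of $r$, if $d$ is Hamming
distortion.
\end{itemize}
A message starts with the index of the candidate. For a model, it continues
with the counts, the letter $y_0$, and the output of the coder of
Theorem~\ref{thm:coder}, run with $\delta/2$. The $O(\log n)$ source letters
outside $x_1^N$ are reproduced by a fixed letter. A candidate is dropped if
its computation meets a singular matrix, a division by zero or a negative
probability. Among the others, the encoder sends the one with the least
realized value of $\len+\alpha d$.

\begin{theorem}\label{thm:main}
Fix $\Xc$, $\Yc$, $d$, $\alpha$ and $\delta$. The scheme above does not depend
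on the source, and its encoder and decoder take $n(\log n)^{O(1)}$ operations
on every input. Its redundancy \eqref{eq:red} satisfies the following.
\begin{enumerate}
\item[(i)] For every stationary source, $\rho_n\to0$. If the source is Markov
of order $\ell\ge0$, then $\rho_n=O(\ell/\log n+n^{-1/2+\delta})$.
\item[(ii)] Assume \eqref{eq:diag}. Let $\mathbf{X}$ be any stationary ergodic
Markov source, let $r$ be admissible, and let $p$ be the least nonzero
transition probability between its super-letters. If
\[
\alpha\ge\frac{14+9r\log|\Yc|+2\log(1/p)}{d_{\min}},
\]
then $\rho_n=O(n^{-1/2+\delta})$.
\item[(iii)] Let $\Yc=\Xc$, let $d$ be Hamming distortion, and let
$\mathbf{X}$ be a stationary ergodic Markov source. If
$D_\alpha<D_c(\mathbf{X})$, then $\rho_n=O(n^{-1/2+\delta})$.
\end{enumerate}
The implied constants depend on the fixed parameters, and in (ii) and (iii)
also on the source.
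\end{theorem}
\begin{IEEEproof}
There are $O(\log\log n)$ candidates. Each model is prepared in $O(n)$
operations, is described by $O(\sqrt n\log n)$ bits, and has $q$, $k$ and $T$
bounded by a fixed power of $\log n$. This gives the running time. By
Theorem~\ref{thm:coder}, for every source sequence and every candidate $g$
that is a valid phrase model for it,
\begin{equation}\label{eq:cand}
\E[\len+\alpha d\mid x]\le\Ec_g(x)+O(n^{1/2+\delta}).
\end{equation}
Lemma~\ref{lem:block} gives $\rho_n\le F_m/m-F+O(n^{-1/2+\delta})$. Part (i)
follows from \eqref{eq:m} and Lemma~\ref{lem:std}(a).

For (ii) and (iii) fix an admissible $r$; it is among those tried once $n$ is
large. Let $P$ be the super-letter transition matrix. Take $\epsilon=1/2$ in
(ii), and $\epsilon$ from Lemma~\ref{lem:gray} in (iii). Let $\mathcal G$ be
the event that $\hat P$ is defined on all states of $P$ and
$|\hat P-P|\le\epsilon P$. The transition counts of a finite irreducible chain
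have variance $O(N)$, so $\Pr(\mathcal G^c)=O(1/n)$ by Chebyshev's inequality.

On $\mathcal G$ the matrices $\hat P$ and $P$ have the same support. In (ii),
Lemma~\ref{lem:large} applies with $p_0=p/2$, because $9600<2^{14}$. In (iii),
Lemma~\ref{lem:gray} applies. In both cases \eqref{eq:goal} holds with a
function $\lambda$ that is the same for all sequences in $\mathcal G$. Since
$\hat P$ maximizes the likelihood, $\hat P(x)\ge P(x)$. Hence
\eqref{eq:cand} bounds the expected cost on $\mathcal G$ by
$\log(\lambda(x)/P(x))+O(n^{1/2+\delta})$.

Outside $\mathcal G$, the constant candidate costs $O(n)$, and
$|\log(\lambda(x)/P(x))|=O(n)$. Therefore
\begin{align*}
\E[\len+\alpha d]&\le H(X_1^N|X_0)+\E\log\lambda(X_0^N)+O(n^{1/2+\delta})\\
&\le F_{r(N+1)}+O(n^{1/2+\delta})\ \le\ nF+O(n^{1/2+\delta}).
\end{align*}
The second step uses Lemma~\ref{lem:std}(b) with $C=q^2$, and the third uses
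Lemma~\ref{lem:std}(a).
\end{IEEEproof}

\textbf{Remark:} Part (i) rests on the classical block approximation. Its role
is to show that the same code keeps the universality of \cite{JMW09,JMW12}.
The improvement lies in parts (ii) and (iii), whose ranges of slopes do not
depend on $\delta$.

\section{Sampling coder}\label{sec:coder}

This section proves Theorem~\ref{thm:coder}. We start with binary symbols. The
next lemma makes no claim about the joint law of the bits it produces.

\begin{lemma}\label{lem:bits}
Let the encoder alone know $p\in[0,1]^B$. It can send a self-delimiting random
message that determines a word $\xi\in\{0,1\}^B$ such that $\Pr(\xi_j=1)=p_j$
for each $j$, and
\[
\E\len\le\sum_j\big(1-h(p_j)\big)+O(B^{1/2+\delta}).
\]
Both sides use $O(B\log2B)$ operations. The constants depend only on $\delta$.
\end{lemma}

Put $\gamma=\delta/5$, $\zeta(u)=2\sqrt{u(1-u)}$ and $\tau(u)=|1-2u|$. For a
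vector $p$ of length $M$ let
\[
z(p)=\frac1M\sum_j\zeta(p_j),\qquad t(p)=\frac1M\sum_j\tau(p_j),\qquad
\Phi(p)=\min\{z(p),t(p)\}^\gamma .
\]
Let $L$ be a large integer depending on $\gamma$. By padding with entries
$1/2$ we may assume that $B$ is a power of $L$. The coder is recursive. A call
on a vector $p$ of length $M$ follows the first applicable rule below, and
begins by announcing which rule that is.

\begin{enumerate}
\item If $Mz(p)\le1$, draw $\xi_j$ with mean $p_j$ for each $j$, and send these
$M$ bits.
\item If $Mt(p)\le1$, draw a single uniform $\theta\in[0,1]$ and set
$\xi_j=\one\{\theta<p_j\}$. Send the bit $\one\{\theta<1/2\}$, followed by the
number and the positions of the $\xi_j$ that differ from it.
\item Otherwise \emph{split}. Arrange $p$ in $L$ rows of length $M/L$, and
apply independent uniform cyclic shifts to the rows. Draw a uniform invertible
$L\times L$ matrix $G$ over $\mathbb F_2$. Send the shifts and $G$. For each
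column $c$, let $\pi_c$ be the law of $U=G\Xi$, where $\Xi$ has independent
bits whose means are the entries of that column. For $i=1,\dots,L$ in turn,
call the coder on the vector
\[
p^{(i)}_c=\pi_c\big(U_i=1\mid U^{i-1}=u_c^{i-1}\big),\qquad c=1,\dots,M/L,
\]
and denote its output by $(u_{c,i})_c$. Place $G^{-1}u_c$ in column $c$, undo
the shifts, and output the result.
\end{enumerate}
Rule 1 applies when $M=1$, so the recursion ends. The decoder can follow it
without knowing $p$.

\begin{lemma}\label{lem:contract}
If $L$ is large enough in terms of $\gamma$, then every split satisfies
$\E\sum_{i=1}^L\Phi(p^{(i)})\le L^{1/2+3\gamma}\Phi(p)$.
\end{lemma}

The proof is in Appendix~B. It uses only the first paragraph of the next
proof.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:bits}]
We show by induction on $M$ that, given everything that precedes a call, each
of its output bits has the prescribed mean. This is clear under rules 1 and 2.
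In a split, the induction hypothesis says that $u_{c,i}$ has conditional mean
$p_c^{(i)}$. So, given the shifts and $G$, the vector $u_c$ has law $\pi_c$,
and $G^{-1}u_c$ has the required means.

By the chain rule and the invertibility of $G$, it also follows that
$\E\sum_{i,c}h(p_c^{(i)})=\sum_jh(p_j)$. Thus a split preserves the sum
$\sum_j(1-h(p_j))$ in expectation, and itself sends $O(\log2B)$ bits. Under
rule 1 the length exceeds this sum by $O(1)$, because
$h\le\log(1+\zeta)\le2\zeta$. Under rule 2 the expected number of listed
positions is $Mt(p)/2\le1/2$, so the expected length is $O(\log2B)$. The total
expected excess is therefore $O(\log2B)$ times the expected number of calls.

A call that splits has $\Phi>B^{-\gamma}$. By Lemma~\ref{lem:contract}, the
expected sum of $\Phi$ over the calls at depth $i$ is at most
$L^{(1/2+3\gamma)i}$. The depth is at most $\log_LB$, so the expected number
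of splits, and hence of calls, is $O(B^{1/2+4\gamma})$. This proves the length
bound. A call takes $O(M+\log2B)$ operations apart from its subcalls and its
list of positions, which gives the running time.
\end{IEEEproof}

We pass to larger alphabets by Gallager's device of mapping several binary
strings to one letter \cite{Gallager}.

\begin{lemma}\label{lem:letters}
Let $\nu_1,\dots,\nu_B$ be laws on a set of $S$ letters, known to both sides.
Let $\mu_j\ll\nu_j$ be known to the encoder. A self-delimiting message can
determine letters $Y_1,\dots,Y_B$, with $Y_j$ of law $\mu_j$ for each $j$, such
that
\[
\E\len\le\sum_jD(\mu_j\|\nu_j)+O\big(B^{1/2+\delta}\log(2BS)\big).
\]
This takes $O(BS\log^2(2BS))$ operations.
\end{lemma}
\begin{IEEEproof}
Let $b=\lceil\log(2BS)\rceil$. For each $j$ divide $\{0,1\}^b$, in
lexicographic order, into $S$ intervals. The interval of the letter $y$ has at
least $\lfloor(2^b-S)\nu_j(y)\rfloor+1$ elements; these numbers add up to at
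most $2^b$. Let $\tilde\mu_j$ spread the mass $\mu_j(y)$ uniformly over that
interval. Then
\[
b-H(\tilde\mu_j)\le D(\mu_j\|\nu_j)-\log\Big(1-\frac1{2B}\Big)
\le D(\mu_j\|\nu_j)+\frac1B .
\]
Apply Lemma~\ref{lem:bits} $b$ times. The $i$th application produces the $i$th
bit of all $B$ strings, with $p_j$ the conditional probability under
$\tilde\mu_j$ given the earlier bits of string $j$. Then string $j$ has law
$\tilde\mu_j$, and $Y_j$ is the letter whose interval contains it. By the chain
rule, the expected length is at most
$\sum_j(b-H(\tilde\mu_j))+O(bB^{1/2+\delta})$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:coder}]
Define two laws on parsings by $\nu(\omega)\propto g(\omega)$ and
$\mu(\omega)\propto g(\omega)K(x_1^N,y(\omega))$. The decoder knows $\nu$, and
\begin{equation}\label{eq:ratio}
\log\frac{\mu(\omega)}{\nu(\omega)}=\Ec_g(x)-\alpha d(x_1^N,y(\omega)).
\end{equation}

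Let the \emph{state} $\sigma_i$ record four things about the phrase that
contains position $i$: its length, its last letter, the letter preceding it,
and the place of $i$ in it. There are at most $q^2k^2$ states. Let $\sigma_0$
be a fixed state that closes a phrase with last letter $y_0$. Under either
law, the probability of $\sigma_1^N$ is proportional to a product
$\prod_if_i(\sigma_{i-1},\sigma_i)$. Here $f_i$ is the indicator that the two
states are compatible. If a phrase opens at $i$, it is multiplied by the basic
sum of that phrase, or by zero if the phrase would pass position $N$.

We generate $\omega$ in rounds. The first round produces $\sigma_N$. Each of
the next $\lceil\log N\rceil$ rounds produces the middle state of every gap
between states already known. After that, for $i=1,\dots,k-1$, one round
produces the $i$th letter of every phrase longer than $i$.

Given the earlier rounds, the symbols of a round are independent under both
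$\mu$ and $\nu$. For states this follows from the product form. For letters it
holds because the phrases are independent given all the states. Denote the
conditional laws of these symbols by $\mu_j$ and $\nu_j$. For a state they are
read from the products of the matrices $f_i$ over the two halves of its gap,
and all such products are found in advance with $O(N)$ matrix multiplications.
For a letter they are ratios of basic sums.

Produce each round by Lemma~\ref{lem:letters}, with $B\le N$ and $S\le q^2k^2$.
There are at most $k+\log2N$ rounds, which gives the stated running time. The
resulting parsing need not have law $\mu$. However, each symbol $Y_j$ has law
$\mu_j$ given the earlier rounds, so $D(\mu_j\|\nu_j)$ is the conditional mean
of $\log(\mu_j(Y_j)/\nu_j(Y_j))$. On every outcome these logarithms add up,
over all symbols and rounds, to $\log(\mu(\omega)/\nu(\omega))$. Hence
\[
\E\len\le\E\log\frac{\mu(\omega)}{\nu(\omega)}
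+C_\delta(k+\log2N)\log(Nqk)N^{1/2+\delta}.
\]
The decoder outputs $y(\omega)$, and \eqref{eq:ratio} completes the proof.
\end{IEEEproof}

\section{Examples}\label{sec:ex}

For the binary symmetric Markov source with flip probability $\theta<1/2$ and
Hamming distortion, Gray \cite{Gray70} found
\[
D_c=\tfrac12\Big(1-\sqrt{1-\theta^2/(1-\theta)^2}\Big).
\]
The source simulated in \cite{JMW09} has $\theta=0.2$, so $D_c\approx0.0159$.
Part (iii) of Theorem~\ref{thm:main} gives redundancy $O(n^{-1/2+\delta})$ for
it at every slope $\alpha\ge5.96$.

Next take the binary chain in which a one is always followed by a zero, and a
zero by a fair bit. The output of a noisy symmetric channel has no forbidden
words, so $D_c=0$ and part (iii) says nothing. Part (ii) applies with $r=1$ and
$p=1/2$, and gives the same rate for all $\alpha\ge25$. We have not tried to
optimize this threshold.

\section{Conclusions and open directions}\label{sec:concl}

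Attaining the sum over the paths of a trellis, in place of its best path,
gives a quasi-linear universal code whose redundancy on Markov sources is
$O(n^{-1/2+\delta})$ in the two low-distortion ranges of
Theorem~\ref{thm:main}. Outside these ranges we prove only $O(1/\log n)$ for
Markov sources. Theorem~\ref{thm:coder} holds at every slope, so what is
missing there is a good phrase model. The results are asymptotic and count
exact real operations. The kernel size $L$, and with it the constants, grows
quickly as $\delta$ decreases. We have not studied finite precision, a
deterministic encoder, or performance at practical block lengths.

\section*{APPENDIX A: Local families of matrices}

Matrices here are indexed by $\Sc\times\Sc$, and $\|\cdot\|$ is the largest
absolute row sum. Functions on $\Sc$ are identified with diagonal matrices.
For an interval $J\subseteq\Lambda$, let $\bar J$ be $J$ with its two
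neighbors. Call $M$ \emph{$J$-local} if $M(u,y)=0$ unless $u$ and $y$ agree
outside $J$, and in that case $M(u,y)$ depends only on $u_{\bar J}$ and
$y_{\bar J}$.

If a word of $\Sc$ is altered on $J$, its letters on $\bar J$ decide whether it
stays in $\Sc$. Hence the $J$-local matrices form an algebra containing $I$.
It is closed under inversion, transposition and conjugation by the function
$\hat P$, and all these operations can be carried out on $\bar J$ alone.

Suppose that $J$ and $J'$ are separated by at least one site, $M$ is $J$-local
and $M'$ is $J'$-local. Neither matrix alters a letter that the other reads.
So for words that agree outside $J\cup J'$,
\[
(MM')(u,y)=M(u_{\bar J},y_{\bar J})\,M'(u_{\bar J'},y_{\bar J'}),
\]
and the other entries vanish. Thus $M$ and $M'$ commute, and $MM'\one$ is the
pointwise product of $M\one$ and $M'\one$. The same holds for any number of
separated intervals.

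A \emph{local family} is a collection $M(V)$, $V\subseteq\Lambda$, in which
$M(\emptyset)=I$, $M(J)$ is $J$-local for every interval $J$, and $M(V)$ is the
product of the $M(J)$ over the runs $J$ of $V$. Its \emph{coefficients} are
\[
M_W=\sum_{V\subseteq W}(-1)^{|W\setminus V|}M(V),
\qquad\text{so that}\qquad M(V)=\sum_{W\subseteq V}M_W .
\]
Both sums factor over runs. So the $M(V)$ have the three defining properties
if and only if the $M_W$ do. The family has \emph{size} $\eta>0$ if
$\|M_W\|\le\eta^{|W|}$ for all $W$.

\begin{lemma}\label{lem:local}
Let $M$ and $M'$ be local families of sizes $\eta$ and $\eta'$.
\begin{enumerate}
\item[(a)] If $\eta\le1/6$, then $M(V)$ is invertible and
$\|M(V)^{-1}\|\le2^{|V|}$. If moreover the family consists of real functions,
then $2^{-|V|}\le M(V)\le(3/2)^{|V|}$. The same bounds hold when the
coefficients are real scalars that factor over runs.
\item[(b)] If $\eta\le1/6$, then $M(V)^{-1}$ is a local family of size
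$18\eta$.
\item[(c)] $M(V)M'(V)$ is a local family of size $\eta+\eta'+\eta\eta'$.
\item[(d)] The functions $M(V)\one$ form a local family of size $\eta$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Locality and factorization in (b)--(d) follow from the remarks above. It
remains to prove the bounds.

(a) Fix $i$ and let $T_j=M([i,j])$, with $T_j=I$ for $j<i$. Sort the sets
$W\subseteq[i,j]$ by the length $l$ of the run that contains $j$. This gives
\[
T_j=T_{j-1}+\sum_{l=1}^{j-i+1}T_{j-l-1}M_{[j-l+1,j]} .
\]
We claim that $T_j=T_{j-1}(I+R_j)$ with $\|R_j\|\le1/2$. Assume this for all
smaller indices. Then $T_{j-1}$ is invertible, and $T_{j-1}^{-1}T_{j-l-1}$ is a
product of at most $l$ matrices $(I+R_{j'})^{-1}$, each of norm at most $2$.
Hence $\|R_j\|\le\sum_{l\ge1}(2\eta)^l\le1/2$. It follows that $M(V)$ is a
product of $|V|$ factors $I+R$ with $\|R\|\le1/2$. For real functions or
scalars the factors take values in $[1/2,3/2]$.

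(b) For complex $z_i$ with $|z_i|\le1/(6\eta)$, multiply each $M_W$ by
$\prod_{i\in W}z_i$. This gives a local family $M(V;z)$ of size $1/6$. By (a),
the function
\[
C_W(z)=\sum_{V\subseteq W}(-1)^{|W\setminus V|}M(V;z)^{-1}
\]
is analytic and has norm at most $3^{|W|}$. If $z_i=0$ for some $i\in W$, the
terms $V$ and $V\cup\{i\}$ cancel, so $C_W(z)=0$. When all the $z_i$ are equal
to one variable, $C_W$ therefore has a zero of order at least $|W|$ at the
origin. The Schwarz lemma gives $\|C_W(1,\dots,1)\|\le3^{|W|}(6\eta)^{|W|}$.

(c) The coefficient of $W$ is $\sum_{W_1\cup W_2=W}M_{W_1}M'_{W_2}$, whose norm
is at most $(\eta+\eta'+\eta\eta')^{|W|}$.

(d) The coefficient of $W$ is $M_W\one$, whose entries are at most $\|M_W\|$ in
absolute value.
\end{IEEEproof}

\section*{APPENDIX B: Contraction of $\Phi$}

We prove Lemma~\ref{lem:contract}, following the random-kernel method of
\cite{FHMV,GRY,WD}. Write $z=z(p)$ and $t=t(p)$, and fix a column. Its entries
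$\mathsf p_1,\dots,\mathsf p_L$ are independent, $\mathsf p_l$ is a uniform
entry of row $l$, and all are independent of $G$. Let $\mathsf P$ be the
product law on $\mathbb F_2^L$ with these means, let $\Xi\sim\mathsf P$, and let
$U=G\Xi$. Given the entries and $G$, the vector $u_c$ produced by the coder has
the law of $U$. Put
\[
z_i=\E\zeta(p_c^{(i)})=\E z(p^{(i)}),\qquad
t_i=\E\tau(p_c^{(i)})=\E t(p^{(i)}).
\]
By concavity, $\E\Phi(p^{(i)})\le\min(z_i,t_i)^\gamma$. We use repeatedly that
for $w\ne0$ each of $Gw$ and $G^Tw$ is a uniform nonzero vector.

\emph{Case 1: $\min(z,t)\le1/L$.} Condition on $\mathsf P$ and $G$. The mean of
$\zeta(p_c^{(i)})$ is $\sum_u2\sqrt{\Pr(U^i=u0)\Pr(U^i=u1)}$, with
$u\in\mathbb F_2^{i-1}$. By subadditivity of the square root it is at most
\[
\sum_w\sum_v\sqrt{\mathsf P(v)\mathsf P(v+w)}
=\sum_w\prod_{l:\,w_l=1}\zeta(\mathsf p_l),
\]
where $w$ ranges over the vectors for which $Gw$ begins with $i-1$ zeros and a
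one. A given $w\ne0$ qualifies with probability $2^{L-i}/(2^L-1)\le2^{1-i}$.
Averaging,
\[
z_i\le2^{1-i}\Big(\prod_l\big(1+\E\zeta(\mathsf p_l)\big)-1\Big)
\le2^{1-i}(e^{Lz}-1).
\]

The conditional mean of $\tau(p_c^{(i)})$ is $\sum_u|f(u)|$, where
$f(u)=\Pr(U^i=u0)-\Pr(U^i=u1)$. For $a\in\mathbb F_2^{i-1}$,
\begin{equation}\label{eq:fourier}
\hat f(a):=\sum_uf(u)(-1)^{a\cdot u}=\sum_v\mathsf P(v)(-1)^{w\cdot v},
\qquad w=G^T(a,1,0,\dots,0).
\end{equation}
So $|\hat f(a)|=\prod_{l:\,w_l=1}\tau(\mathsf p_l)$, and Fourier inversion
gives $\sum_u|f(u)|\le\sum_a|\hat f(a)|$. Averaging,
$t_i\le2^{i-L}(e^{Lt}-1)$.

Use the bound on $z_i$ if $z\le t$, and the bound on $t_i$ otherwise. Since
$e^u-1\le2u$ on $[0,1]$, summing a geometric series gives
$\sum_i\min(z_i,t_i)^\gamma\le C_\gamma L^\gamma\Phi(p)$. This suffices for
large $L$.

\emph{Case 2: $\min(z,t)>1/L$.} With both the entries and $\Xi$ random,
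$\imath=-\log\mathsf P(\Xi)$ is a sum of $L$ independent nonnegative terms
$\imath_l$, and
\[
\E2^{\imath_l/2}=\E\big[\sqrt{\mathsf p_l}+\sqrt{1-\mathsf p_l}\,\big]\le\sqrt2 .
\]
All moments of the terms are thus uniformly bounded. With $H=\E\imath$ we get
$\E(\imath-H)^{2j}\le C_jL^j$ for every integer $j\ge1$. Put
$\Delta=L^{1/2+\gamma}$ and
\[
\Tc=\{v:|-\log\mathsf P(v)-H|\le\Delta\},\qquad
\varepsilon=\Pr(\Xi\notin\Tc).
\]
Then $\varepsilon\le C_jL^{-2\gamma j}$ for every $j$, uniformly in $p$.

Let $i\ge H+2\Delta+1$. The set $\Tc$ has at most $2^{H+\Delta}$ elements. Each
$v\ne\Xi$ satisfies $(Gv)^{i-1}=U^{i-1}$ with probability at most $2^{1-i}$. So
$\Xi$, and with it $U_i$, can be guessed from $(\mathsf P,G,U^{i-1})$ with
error probability at most $\varepsilon+2^{-\Delta}$. Since
$\zeta(u)\le2\sqrt{\min(u,1-u)}$, we obtain
$z_i\le2\sqrt{\varepsilon+2^{-\Delta}}$.

Let $i\le H-2\Delta$. Let $f_\Tc$ be the part of $f$ contributed by
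$\Xi\in\Tc$. The remaining part adds at most $\varepsilon$ to $t_i$. By the
Cauchy--Schwarz inequality and Parseval's identity,
$(\sum_u|f_\Tc(u)|)^2\le\sum_a\hat f_\Tc(a)^2$. Here $\hat f_\Tc$ is given by
\eqref{eq:fourier} with $v$ restricted to $\Tc$. Averaging over $G$ and using
Parseval's identity on $\mathbb F_2^L$,
\[
\E_G\sum_a\hat f_\Tc(a)^2\le
2^{i-1}\frac{2^L}{2^L-1}\sum_{v\in\Tc}\mathsf P(v)^2
\le2^{i-H+\Delta}\le2^{-\Delta}.
\]
Hence $t_i\le\varepsilon+2^{-\Delta/2}$.

For large $L$, these two ranges of $i$ together contribute at most $1$ to
$\sum_i\min(z_i,t_i)^\gamma$. At most $4\Delta+2$ indices remain. Since
$\Phi(p)>L^{-\gamma}$, the sum is at most
$5L^{1/2+\gamma}\le L^{1/2+3\gamma}\Phi(p)$ for large $L$. This proves
Lemma~\ref{lem:contract}.

\begin{thebibliography}{99}

\bibitem{JMW09} S.~Jalali, A.~Montanari and T.~Weissman, ``An implementable
scheme for universal lossy compression of discrete Markov sources,''
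arXiv:0901.2367, 2009.

\bibitem{JMW12} S.~Jalali, A.~Montanari and T.~Weissman, ``Lossy compression of
discrete sources via Viterbi algorithm,'' arXiv:1011.3761, 2010.

\bibitem{YZB} E.-H.~Yang, Z.~Zhang and T.~Berger, ``Fixed-slope universal lossy
data compression,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, 1997.

\bibitem{JW} S.~Jalali and T.~Weissman, ``Rate-distortion via Markov chain
Monte Carlo,'' arXiv:0808.4156, 2008.

\bibitem{GVW} A.~Gupta, S.~Verd\'u and T.~Weissman, ``Rate-distortion in
near-linear time,'' in \emph{Proc. ISIT}, 2008.

\bibitem{GK} C.~Gioran and I.~Kontoyiannis, ``Lossy compression in near-linear
time via efficient random codebooks and databases,'' arXiv:0904.3340, 2009.

\bibitem{WZ} A.~D.~Wyner and J.~Ziv, ``Bounds on the rate-distortion function
for stationary sources with memory,'' \emph{IEEE Trans. Inf. Theory}, vol.~17,
1971.

\bibitem{Arikan} E.~Ar{\i}kan, ``Channel polarization: A method for
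constructing capacity-achieving codes for symmetric binary-input memoryless
channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, 2009.

\bibitem{KU} S.~B.~Korada and R.~Urbanke, ``Polar codes are optimal for lossy
source coding,'' arXiv:0903.0307, 2009.

\bibitem{GB} D.~Goldin and D.~Burshtein, ``Improved bounds on the finite length
scaling of polar codes,'' arXiv:1307.5510, 2013.

\bibitem{FHMV} A.~Fazeli, S.~H.~Hassani, M.~Mondelli and A.~Vardy, ``Binary
linear codes with optimal scaling: Polar codes with large kernels,''
arXiv:1711.01339, 2017.

\bibitem{GRY} V.~Guruswami, A.~Riazanov and M.~Ye, ``Ar{\i}kan meets Shannon:
Polar codes with near-optimal convergence to channel capacity,'' in
\emph{Proc. STOC}, 2020.

\bibitem{WD} H.-P.~Wang and I.~M.~Duursma, ``Polar codes' simplicity, random
codes' durability,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, 2021.

\bibitem{Wang} H.-P.~Wang, \emph{Complexity and Second Moment of the
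Mathematical Theory of Communication}, Ph.D. dissertation, University of
Illinois, arXiv:2107.06420, 2021.

\bibitem{GNS} V.~Guruswami, P.~Nakkiran and M.~Sudan, ``Algorithmic
polarization for hidden Markov models,'' arXiv:1810.01969, 2018.

\bibitem{HAP} B.~Huleihel, Z.~Aharoni and H.~H.~Permuter, ``Neural polar codes
for source coding,'' arXiv:2610.13554, 2026.

\bibitem{Gray70} R.~M.~Gray, ``Information rates of autoregressive processes,''
\emph{IEEE Trans. Inf. Theory}, vol.~16, 1970.

\bibitem{Gray71} R.~M.~Gray, ``Rate distortion functions for finite-state
finite-alphabet Markov sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~17,
1971.

\bibitem{HB} B.~Hajek and T.~Berger, ``A decomposition theorem for binary
Markov random fields,'' \emph{Ann. Probab.}, vol.~15, 1987.

\bibitem{Newman} C.~M.~Newman, ``Decomposition of binary random fields and
zeros of partition functions,'' \emph{Ann. Probab.}, vol.~15, 1987.

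\bibitem{Dob} R.~L.~Dobrushin, ``Estimates of semi-invariants for the Ising
model at low temperatures,'' \emph{Amer. Math. Soc. Transl. Ser.~2}, vol.~177,
1996.

\bibitem{SBPW} S.~M.~Sriramu, R.~Barsz, E.~Polito and A.~B.~Wagner, ``Fast
channel simulation via error-correcting codes,'' in \emph{Proc. NeurIPS}, 2024.

\bibitem{Berger} T.~Berger, \emph{Rate Distortion Theory}, Prentice-Hall, 1971.

\bibitem{Blahut} R.~E.~Blahut, ``Computation of channel capacity and
rate-distortion functions,'' \emph{IEEE Trans. Inf. Theory}, vol.~18, 1972.

\bibitem{Arimoto} S.~Arimoto, ``An algorithm for computing the capacity of
arbitrary discrete memoryless channels,'' \emph{IEEE Trans. Inf. Theory},
vol.~18, 1972.

\bibitem{Gallager} R.~G.~Gallager, \emph{Information Theory and Reliable
Communication}, Wiley, 1968.

\end{thebibliography}

\end{document}
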